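\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ee}{\textnormal{e}}
\newcommand{\ii}{\textnormal{i}}
\newcommand{\diag}{\operatorname{diag}}
\begin{document}
\title{Using local Fourier analysis to study the V-cycle on all levels:
an exact recursion and a rate that is not semialgebraic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a uniform grid, local Fourier analysis gives the exact rate of a two-grid method, and
quantifier elimination turns this rate into a closed formula. For a V-cycle with $L$
coarsenings in $d$ dimensions, the order of the symbol grows like $2^{dL}$. For the limit
$L\to\infty$, one usually has to settle for bounds.

We show that the analysis of the V-cycle is equivalent to $L$ steps of a nonlinear recursion
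which involves only two-grid symbols. For symmetric Galerkin cycles with a coercive smoother,
a strengthened Cauchy--Schwarz inequality and Lipschitz continuous symbols, the rate is within
$O(L^{-2})$ of its limit, and the limit can be computed to accuracy $\varepsilon$ with
$O(\varepsilon^{-(3d+1)/2}\log\varepsilon^{-1})$ arithmetic operations. This covers the Laplace
equation with damped Jacobi or Gauss--Seidel smoothing in each fixed dimension.

Then we apply the recursion to the one dimensional Laplace equation with one Jacobi step for
pre-smoothing and one for post-smoothing. For damping parameters $5/6\le\tau\le1$, the rate is
$(2\tau-1)^2$ for any number of levels. For $\tau\to0$, the expansion of the limiting rate
contains a term $\tau^5\log\tau$. So this rate is not a semialgebraic function of $\tau$, and no
quantifier elimination over the reals can produce it.
\end{abstract}

\section{Introduction}

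This paper deals with the exact convergence rate of the multigrid V-cycle on uniform grids, and
with the question of how much of it symbolic computation can deliver. Local Fourier analysis
(LFA), cf.~\cite{Brandt,TOS}, reduces a two-grid method to a small matrix that depends on a
frequency. Cylindrical algebraic decomposition (CAD), cf.~\cite{Collins}, eliminates the
frequency and returns the rate as a semialgebraic function of the parameters,
cf.~\cite{PT,Takacs}. For the one dimensional Laplace equation and the Jacobi smoother with
damping parameter $\tau$, Takacs~\cite{Takacs} obtains in this way
\begin{equation}\label{eq:tg}
  q_1(\tau)=\max\{(1-\tau)^2,(1-2\tau)^2\}.
\end{equation}

Solvers used in practice have many levels, and two kinds of results are available for them.
The first kind is exact, but limited to a few levels. The three-grid and $k$-grid analysis,
cf.~\cite{WO,WJ}, works with matrices whose order is exponential in the number of levels.
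The second kind covers all levels, but gives bounds or criteria for uniform convergence.
Here, we mention the estimates in~\cite{BH,McCormick}, their evaluation by Fourier analysis
in~\cite{NN}, the criteria in terms of symbols in~\cite{BDFF} and the recent bounds for
nonsymmetric cycles in~\cite{NR}. The identity of Xu and Zikatanov~\cite{XZ} is exact, but it
expresses the rate by an optimization problem over all levels. To our knowledge, no method was
known that computes the limiting rate to a prescribed accuracy with polynomial effort, nor was it
known whether this rate admits a formula like~\eqref{eq:tg}. We answer both questions.

After fixing the notation in Sec.~\ref{sec:setting}, we show in Sec.~\ref{sec:finite} that the
levels can be eliminated one at a time, from fine to coarse, without any loss
(Theorem~\ref{thm:rec}). Each step has the size of a two-grid analysis. For symmetric Galerkin
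cycles with a nonexpansive smoother and Lipschitz continuous symbols, this makes the cost of LFA
polynomial in the number of levels (Theorem~\ref{thm:cost}). In Sec.~\ref{sec:limit}, we pass to
infinitely many levels under two standard assumptions of multigrid theory
(Theorem~\ref{thm:limit}). So the limiting rate can be approximated efficiently.

In Sec.~\ref{sec:example}, we return to the example from~\cite{Takacs}. We prove
that~\eqref{eq:tg} remains exact on all levels for $5/6\le\tau\le 1$, and that the limiting rate
is not semialgebraic near $\tau=0$ (Theorem~\ref{thm:example}). So already for the simplest
model problem, the V-cycle counterpart of~\eqref{eq:tg} is out of the reach of CAD.

Several tools are borrowed. Locating eigenvalues by elimination along a tree and bisection is
a known device, cf.~\cite{JT}. We apply it to the tree of harmonics, for all frequencies at
once. Sec.~\ref{sec:limit} combines Griebel's view of the V-cycle as a Gauss--Seidel
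method~\cite{Griebel} with the localization argument of spectral theory, cf.~\cite{CFKS,HMT},
which we use in the level index.

\section{Finite element hierarchy and the V-cycle}\label{sec:setting}

We consider nested finite element spaces on the infinite grid $\mathbb Z^d$ and its standard
coarsenings, with $n$ basis functions per cell. The stiffness operator $K$ on
$\ell^2(\mathbb Z^d)^n$ is bounded, positive semidefinite, injective and shift invariant.
We assume that all levels look alike, i.e., that the prolongation $J$ can be scaled such that
the Galerkin operator is $J^*KJ=K$. A smoothing step reads $x\leftarrow x+N^{-1}(f-Kx)$, where
$N$ is bounded, invertible and commutes with the shifts in $2\mathbb Z^d$. We apply $\nu$ such
steps before the coarse-grid correction, and $\nu$ steps with $N^*$ after it.

We represent an error $x$ by $K^{1/2}x$, so that the energy norm becomes the $\ell^2$-norm.
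The smoother becomes $S:=(I-K^{1/2}N^{-1}K^{1/2})^\nu$, and the prolongation becomes the
isometry $P$ with $PK^{1/2}=K^{1/2}J$. The V-cycle with $L$ coarsenings and an exact solver on
the coarsest grid has the iteration operator $E_L$, where $E_0=0$ and
\begin{equation}\label{eq:cycle}
  E_{L+1}=S^*(I-PP^*+PE_LP^*)S=M+T^*E_LT,\qquad M:=S^*(I-PP^*)S,\quad T:=P^*S.
\end{equation}
Hence $E_L=\sum_{j<L}T^{*j}MT^j$, and the rates $q_L:=\|E_L\|=\rho(E_L)$ are nondecreasing.
The number $q_1$ is the two-grid rate. We are interested in
\[
  q_\infty:=\lim_{L\to\infty}q_L .
\]
If $\|S\|\le1$, then $M$, $T$ and all $E_L$ have norm at most $1$.

A frequency $\Theta\in[0,2\pi)^d$ has the $2^d$ \emph{harmonics}
$\mc H(\Theta):=\{\Theta/2+\pi\alpha:\alpha\in\{0,1\}^d\}$. The two-grid LFA represents $M$ by a
Hermitian matrix $\widehat M(\Theta)$ of order $2^dn$ and $T$ by an $n\times2^dn$-matrix
$\widehat T(\Theta)$. We always assume these symbols to be continuous, and we write
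$X[v]:=v^*Xv$.

The symbols $\widehat E_L$ of $E_L$ and $\widehat T_L$ of $T^L$ start from $\widehat E_0=0$ and
$\widehat T_0=I$. The matrix $\widehat E_{L+1}(\Theta)$ acts on vectors
$v=(v^\theta)_{\theta\in\mc H(\Theta)}$, where each $v^\theta$ is a vector on which
$\widehat E_L(\theta)$ acts. From $E_{L+1}=E_L+T^{*L}MT^L$, we obtain
\begin{equation}\label{eq:tree}
  \widehat E_{L+1}(\Theta)[v]=\sum_{\theta\in\mc H(\Theta)}\widehat E_L(\theta)[v^\theta]
  +\widehat M(\Theta)[u],\qquad \widehat T_{L+1}(\Theta)v=\widehat T(\Theta)u,\qquad
  u_\theta:=\widehat T_L(\theta)v^\theta .
\end{equation}
The rate is $q_L=\sup_\Theta\lambda_{\max}(\widehat E_L(\Theta))$.

Some of the results need the following conditions.
\begin{itemize}
\item[(A1)] The smoother is coercive: $N+N^*-K\ge c_0I$ for some $c_0>0$.
\item[(A2)] $\|K^{1/2}P^r\|\le c_1\gamma^r$ for all $r\ge0$, with some $c_1>0$ and $0<\gamma<1$.
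\item[(A3)] $\widehat M$ and $\widehat T$ are Lipschitz continuous on $[0,2\pi)^d$.
\end{itemize}
Condition (A1) implies $\|S\|\le1$, because
$I-S^*S=K^{1/2}N^{-*}(N+N^*-K)N^{-1}K^{1/2}$ for $\nu=1$.

All three conditions hold for the Laplace equation with Courant or multilinear elements. As
smoother, one can take the Jacobi iteration with $0<\tau\|(\diag K)^{-1}K\|<2$, or the
Gauss--Seidel iteration in lexicographic ordering or with a coloring of period two. In the
latter case, $N+N^*-K=\diag K$. Condition (A2) is the strengthened Cauchy--Schwarz inequality,
cf.~\cite{Xu}, with $\gamma=2^{-1/2}$. Indeed, a function from level $r$ is harmonic on each of
its elements, so its residual on the finest grid is bounded by the local gradient and lives on
a portion $O(2^{-r})$ of the nodes. For (A3), note that $\widehat K^{1/2}$ is Lipschitz
continuous and that $\widehat N^{-1}$ is smooth. The entries of $\widehat P$ are
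$\widehat J(\theta)(\widehat K(\theta)/\widehat K(2\theta))^{1/2}$. They are Lipschitz
continuous because the only zero of $\widehat K$ is the nondegenerate one at $0$, and
$\widehat J$ vanishes to second order at the other harmonics of $0$.

\section{Analysis of a V-cycle with finitely many levels}\label{sec:finite}

Instead of computing the eigenvalues of $\widehat E_L$, we fix a number $\lambda$ and ask whether
$q_L\le\lambda$. The idea is to let the bound $\lambda$ depend on the frequency. A bound of this
type on one level is equivalent to a bound of the same type on the next coarser level.

Let $\Lambda$ assign to each frequency a function
$\Lambda(\theta)[\cdot]:\mathbb C^n\to[-\infty,\infty]$. We define
\begin{equation}\label{eq:R}
  (\mc R\Lambda)(\Theta)[w]:=\inf\Big\{\sum_{\theta\in\mc H(\Theta)}\Lambda(\theta)[u_\theta]
  -\widehat M(\Theta)[u]\;:\;\widehat T(\Theta)u=w\Big\}.
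\end{equation}
Here, $\inf\emptyset=\infty$, and a sum that contains the term $\infty$ is $\infty$. A number
$\lambda$ stands for the function $\lambda|w|^2$, and inequalities are meant for all frequencies
and all $w$. The map $\mc R$ is monotone. If $\Lambda$ and $\Lambda'$ are given by Hermitian
matrices, then $\Lambda'\le\mc R\Lambda$ is the two-grid inequality
\begin{equation}\label{eq:lmi}
  \diag(\Lambda(\theta))_{\theta\in\mc H(\Theta)}\ge
  \widehat M(\Theta)+\widehat T(\Theta)^*\Lambda'(\Theta)\widehat T(\Theta).
\end{equation}

\begin{theorem}\label{thm:rec}
For all $L$ and $\lambda$, we have
\begin{equation}\label{eq:value}
  (\mc R^L\lambda)(\Theta)[w]=\inf\{\lambda|v|^2-\widehat E_L(\Theta)[v]\;:\;\widehat T_L(\Theta)v=w\}.
\end{equation}
In particular, the left-hand side is concave in $\lambda$, and $q_L\le\lambda$ holds if and only
if $\mc R^L\lambda\ge0$.
\end{theorem}
\begin{IEEEproof}
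The identity is trivial for $L=0$. For the step from $L$ to $L+1$, we use~\eqref{eq:tree} and
first keep $u$ fixed. The vectors $v^\theta$ are then subject to the separate constraints
$\widehat T_L(\theta)v^\theta=u_\theta$. By the induction hypothesis, the infimum over them is
$\sum_\theta(\mc R^L\lambda)(\theta)[u_\theta]-\widehat M(\Theta)[u]$. The remaining infimum over
$u$ is~\eqref{eq:R}. The other statements follow from~\eqref{eq:value}, as every $v$ is admitted
for some $w$.
\end{IEEEproof}

\begin{corollary}\label{cor:cert}
If $0\le\Lambda\le\mc R\Lambda$ and $\Lambda\le\mc R^k\lambda$ for some $\Lambda$ and $k$, then
$q_\infty\le\lambda$.
\end{corollary}
\begin{IEEEproof}
By monotonicity, $\mc R^{k+j}\lambda\ge\mc R^j\Lambda\ge\Lambda\ge0$ for all $j$.
\end{IEEEproof}

The choice $\Lambda=\lambda$, $k=0$ gives McCormick's bound~\cite{McCormick}. If the symbols and
$\Lambda$ are given by semialgebraic formulas in the sines and cosines of the frequencies, the
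assumptions of the corollary can be checked with CAD.

The proof of Theorem~\ref{thm:rec} only uses that $\widehat M$ is Hermitian, and the symbols
could depend on the level. So it also applies to nonsymmetric and non-Galerkin V-cycles with
continuous symbols. These have the form $E_{L+1}=M+UE_LV$. The operators
$\left(\begin{smallmatrix}0&E_L\\E_L^*&0\end{smallmatrix}\right)$ satisfy a recursion of the
form~\eqref{eq:cycle} with $T=\diag(U^*,V)$, and the theorem then characterizes the norm of
$E_L$.

The gain in efficiency comes from the fact that $\mc R$ does not require finer and finer
frequency grids.

\begin{theorem}\label{thm:cost}
Assume $\|S\|\le1$ and (A3), and let $0<\varepsilon\le1/2$. Then $q_L$ can be computed up to an
error $\varepsilon$ with $O(L^{d+1}\varepsilon^{-d}\log\varepsilon^{-1})$ arithmetic operations,
comparisons and evaluations of the two-grid symbols. The constant depends only on $d$, $n$ and
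the Lipschitz constant, which is assumed to be known.
\end{theorem}
\begin{IEEEproof}
We split $[0,2\pi)^d$ into $m^d$ equal half-open cubes and replace $\widehat M$ and $\widehat T$
on each cube by their values at its center. The new symbols still have norm at most $1$, and they
differ from the old ones by at most $\delta=O(1/m)$. Marking the new quantities by a tilde, we
have
\[
  \tilde E_{j+1}-E_{j+1}=(\tilde M-M)+\tilde T^*(\tilde E_j-E_j)\tilde T
  +(\tilde T^*E_j\tilde T-T^*E_jT).
\]
So the error in the symbols grows by at most $3\delta$ per level, and
$|\tilde q_L-q_L|\le3L\delta\le\varepsilon/2$ for some $m=O(L/\varepsilon)$.

Each map $\Theta\mapsto\Theta/2+\pi\alpha$ sends a cube into a single cube. Hence all iterates
$\tilde{\mc R}^j\lambda$ are constant on each cube. If the value $-\infty$ occurs for some
$j\le L$, then $\tilde q_L\ge\tilde q_j>\lambda$, and we stop. Otherwise, the iterate is, on each
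cube, a Hermitian form on a subspace of $\mathbb C^n$ and is $\infty$ elsewhere. So one step of
the recursion consists of $m^d$ eliminations on matrices of fixed size. By
Theorem~\ref{thm:rec}, we can decide whether $\tilde q_L\le\lambda$ with $O(Lm^d)$ operations.
Bisection in $[0,2]$ finishes the proof.
\end{IEEEproof}

\section{Estimate the distance to the limit}\label{sec:limit}

To compute $q_\infty$, we have to know how many levels suffice.

\begin{theorem}\label{thm:limit}
Assume (A1) and (A2). Then $0\le q_\infty-q_L\le CL^{-2}$ for all $L\ge1$, where $C$ can be
computed from $c_0$, $c_1$, $\gamma$ and $\nu$. If also (A3) holds and the constants in
(A1)--(A3) are known, then $q_\infty$ can be computed up to an error $\varepsilon$ with
$O(\varepsilon^{-(3d+1)/2}\log\varepsilon^{-1})$ operations of the kind counted in
Theorem~\ref{thm:cost}.
\end{theorem}
\begin{IEEEproof}
We fix $L'>L$ and estimate $q_{L'}$. Let $\Pi_j:=P^jP^{*j}$. The orthogonal projections
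$Q_j:=\Pi_j-\Pi_{j+1}$, $0\le j<L'$, and $Q_{L'}:=\Pi_{L'}$ add up to the identity. A smoothing
step on level $j$ acts on the finest grid as $I-X_jN^{-1}X_j^*$, where $X_j:=P^jK^{1/2}$. Let
$\mc F$ be the product of all $\nu L'$ pre-smoothing steps, in the order of the cycle.

The steps on the levels beyond $j$ do not change the $Q_j$-component. By induction on $j$, we
obtain
\[
  Q_j\mc F=P^j(I-PP^*)ST^j\qquad(j<L').
\]
Therefore, $G:=(I-Q_{L'})\mc F\mc F^*(I-Q_{L'})$ has norm $q_{L'}$. Its compression to at most
$L$ consecutive levels $i,i+1,\ldots$ has norm at most $\|T^{*i}E_LT^i\|\le q_L$.

Next, we show that $G$ couples distant levels only weakly. Let $\mathbf X$ be the block row that
contains $\nu$ copies of each of $X_0,\ldots,X_{L'-1}$. Let $\mathbf B$ have the diagonal blocks
$N$, the blocks of $\mathbf X^*\mathbf X$ below the diagonal, and zeros above it. Forward
substitution gives
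\[
  \mc F=I-\mathbf X\mathbf B^{-1}\mathbf X^*,\qquad
  \mathbf B+\mathbf B^*=\diag(N+N^*-K)+\mathbf X^*\mathbf X\ge c_0I.
\]
In particular, $\|\mathbf B^{-1}\|\le2/c_0$. We have $Q_iX_j=0$ for $i<j$. Condition (A2) yields
$\|Q_iX_j\|\le c_1\gamma^{i-j}$ for $i\ge j$, and $\|X_i^*X_j\|\le c_1^2\gamma^{|i-j|}$.

For an operator $Y$ with blocks $Y_{ij}$ between the levels, we put
$Y(\xi):=(\ee^{\ii(i-j)\xi}Y_{ij})$. This is a conjugation with unitary operators, so it respects
products, adjoints, inverses and norms. By the geometric decay, the first two derivatives of
$\mathbf X(\xi)$ and $\mathbf B(\xi)$ are bounded independently of $L'$, and so is
$\|\mathbf X\|$. The rules for differentiating products and inverses give $\|G''(\xi)\|\le C'$,
with $C'$ explicit in $c_0,c_1,\gamma,\nu$.

Let $\chi_j:=\sqrt{2/(L+1)}\sin(\pi j/(L+1))$ for $1\le j\le L$ and $\chi_j:=0$ otherwise. The
function $k(\xi):=\frac1{2\pi}|\sum_j\chi_j\ee^{\ii j\xi}|^2$ is an even probability density on
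$[-\pi,\pi]$, and
\[
  \int\xi^2k\,\textnormal d\xi\le\frac{\pi^2}2\int(1-\cos\xi)\,k\,\textnormal d\xi
  =\frac{\pi^2}2\Big(1-\cos\frac\pi{L+1}\Big)\le\frac{\pi^4}{4L^2}.
\]
For a unit vector $w$ and $l\in\mathbb Z$, let $w^l:=\sum_j\chi_{j-l}Q_jw$. These vectors live on
at most $L$ consecutive levels, and $\sum_l\|w^l\|^2=1$. So
\[
  \int G(\xi)[w]\,k(\xi)\,\textnormal d\xi=\sum_lG[w^l]\le q_L .
\]
We expand $G(\xi)[w]$ at $\xi=0$. The linear term drops out of the integral, and we obtain
$G[w]\le q_L+C'\pi^4/(8L^2)$. As $w$ and $L'$ were arbitrary, the estimate follows. For the
second statement, we apply Theorem~\ref{thm:cost} with $L=\lceil(2C/\varepsilon)^{1/2}\rceil$
and accuracy $\varepsilon/2$.
\end{IEEEproof}

\section{The Courant element and the Jacobi smoother}\label{sec:example}

From now on, we consider the example from~\cite{Takacs}: the equation $-u''=f$, the Courant
element, $N=\tau^{-1}\diag K$ and $\nu=1$. The subscripts $+$ and $-$ refer to the harmonics
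$\theta$ and $\theta+\pi$ of $\Theta=2\theta$, and all frequencies are taken modulo $2\pi$. We put
\[
  c:=\cos\theta,\qquad p_\pm:=\frac{1\pm c}2,\qquad\sigma_\pm:=1-\tau\pm\tau c,\qquad
  t:=\frac\tau{1-\tau}.
\]
Note that $c^2=\cos^2(\Theta/2)$. The symbols are $\widehat S=\diag(\sigma_+,\sigma_-)$ and
$\widehat P=(\sqrt{p_+},\sqrt{p_-})^T$, and we write $\Pi:=\widehat P\widehat P^T$. As $n=1$, we
identify $\Lambda(\theta)$ with the number $\Lambda(\theta)[1]$.

\begin{theorem}\label{thm:example}
For this method, the following statements hold.
\begin{itemize}
\item[(a)] For $5/6\le\tau\le1$, we have $q_L(\tau)=q_\infty(\tau)=(2\tau-1)^2$ for all $L\ge1$.
\item[(b)] For $\tau\downarrow0$, we have
\[
  q_\infty(\tau)=(1-\tau)^2+\frac{\tau^3}8+\frac{2+\sqrt2}{32}\,\tau^4
  +\frac{\sqrt2}{32}\,\tau^5\log_2\frac1\tau+O(\tau^5).
\]
\item[(c)] The function $q_\infty$ is not semialgebraic on any interval $(0,\tau_0)$. So the
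condition $q_\infty(\tau)\le\lambda$ is not equivalent to any finite formula built from
polynomial inequalities, boolean operations and real quantifiers.
\end{itemize}
\end{theorem}

The number $q_\infty$ is also the limit of the V-cycle rates for the Dirichlet problem on
$(0,1)$, as a fixed coarsest uniform grid is refined. Indeed, odd extension embeds this problem
into a periodic one, cf.~\cite{RGZ}, so its rate is at most $q_\infty$. Stopping after $L$
coarsenings can only decrease the rate. If $m$ intervals remain, the resulting iteration matrix
contains the blocks $\widehat E_L(\pi i/m)$, $0<i<m$, and its norm tends to $q_L$ for $m\to\infty$.

Part (c) follows from part (b). A semialgebraic function is given near $0$ by a Puiseux series,
cf.~\cite[Sec.~3.3]{BPR}. So it either vanishes there or is asymptotic to a nonzero multiple of a
rational power of $\tau$. This fails for the difference between $q_\infty$ and the first three
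terms of its expansion. The parts (a) and (b) are proved in the following four subsections.

\subsection{Large damping parameters}

The lower bound in (a) is~\eqref{eq:tg}. For $\tau=1$, the upper bound follows from $\|S\|\le1$.
So let $5\le t<\infty$. For positive $\Lambda$ and $\Lambda'=1/Z'$, the inequality~\eqref{eq:lmi}
states that $(I-\Pi+\Lambda'\Pi)^{1/2}\widehat S\diag(\Lambda_\pm)^{-1/2}$ is a contraction.
Passing to the adjoint, we obtain the equivalent condition
\begin{equation}\label{eq:Z}
  \diag(1-\zeta_+,1-\zeta_-)+(Z'-1)\Pi\ge0,\qquad\zeta_\pm:=\sigma_\pm^2/\Lambda_\pm .
\end{equation}
On the unit vector orthogonal to $\widehat P$, this form has the value
$e:=p_+(1-\zeta_-)+p_-(1-\zeta_+)$. Its determinant is $(1-\zeta_+)(1-\zeta_-)+(Z'-1)e$.

For $\Lambda=\lambda:=(2\tau-1)^2$, we have $e=t(t-2)(1-c^2)/(t-1)^2$, which is positive for
$|c|<1$. The determinant vanishes for
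\[
  Z'=Z_1:=\frac1{(t-1)^2}+\frac{t^3c^2}{(t-1)^2(t-2)}\le\frac1{16}+\frac{125}{96}(1+\cos\Theta).
\]
Hence $\mc R\lambda\ge1/Z_1$, where the case $|c|=1$ follows by continuity of~\eqref{eq:Z}.
Now, let
\[
  Z(\theta):=\frac83\quad\mbox{for }\cos\theta\ge0,\qquad
  Z(\theta):=\min\Big\{\frac83,\frac1{2\cos^2\theta}\Big\}\quad\mbox{for }\cos\theta<0 .
\]
From $x^2(1-x)\le4/27$ on $[0,1]$, we see that $Z_1\le Z$. By Corollary~\ref{cor:cert}, it
remains to verify~\eqref{eq:Z} for $\Lambda=1/Z$ and $Z'=Z(2\theta)$.

We may assume $c\ge0$ and put $s:=p_-\le1/2$. Then
$\zeta_+\le\frac83(1-\frac53s)^2=\frac2{27}(1+5c)^2$. As $|\sigma_-|\le\max\{c,1/6\}$, we also
have $\zeta_-\le1/2$, and it suffices to treat $\zeta_-=1/2$.

If $Z'=8/3$, the second diagonal entry in~\eqref{eq:Z} is positive, and the determinant is
nonnegative provided that $\zeta_+\le(8+5s)/(3+10s)$. This holds because
$(1-\frac53s)^2(1+\frac{10}3s)\le1$.

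If $Z'<8/3$, then $1-2c^2>\sqrt3/4$ and $Z'=\frac12(1-2c^2)^{-2}$. So $c<8/15$, which gives
$\zeta_+<1$. Moreover, $(1+5c)(1-2c^2)\le1+5c(1-2c^2)\le5/2$ gives $\zeta_+\le Z'$. Thus
$\zeta_\pm\le\min\{1,Z'\}$, and~\eqref{eq:Z} follows. This proves (a).

\subsection{The recursion for small damping parameters}

In what follows, $t>0$ is small. We substitute
\begin{equation}\label{eq:g}
  \Lambda=(1-\tau)^2(1+t^3g),\qquad\mc R\Lambda=(1-\tau)^2(1+t^3g').
\end{equation}
Let $W_\pm:=\Lambda_\pm/\sigma_\pm^2-1$. If $p_+W_-+p_-W_+>0$, the infimum in~\eqref{eq:R} is
$1+W_+W_-/(p_+W_-+p_-W_+)$. Clearing denominators, we obtain that $g'=\mathsf F/\mathsf D$
whenever $\mathsf D>0$, where
\begin{equation}\label{eq:FD}
\begin{aligned}
  \mathsf F&:=m(c)p_+g_++m(-c)p_-g_--c^2(1-c^2)+t^2(1+t)^2g_+g_-,\\
  \mathsf D&:=\mu c^2+t^2\big(p_+(1+tc)^2g_-+p_-(1-tc)^2g_+\big),\\
  m(c)&:=2+t+2t(1+t)c-t^2(2+t)c^2,\qquad\mu:=2+3t-t^3c^2 .
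\end{aligned}
\end{equation}
First, we provide a function for Corollary~\ref{cor:cert}.

\begin{lemma}\label{lem:cert}
There is a constant $b\ge1$ such that $g(\theta)=b\sin^6(\theta/2)$ satisfies $g'\ge g$ for all
small $t$.
\end{lemma}
\begin{IEEEproof}
We have $g_\pm=bp_\mp^3$ and $\mathsf D>0$. With $x:=1-c^2$, we obtain $g(\Theta)=bx^3$ and
$p_+g_++p_-g_-=bx(2-x)/8$. So, for fixed $b$,
\[
  \mathsf F-bx^3\mathsf D\ge x\Big(\frac b4\big(2-x-8x^2(1-x)\big)-1-O(t)\Big).
\]
The cubic polynomial is at least $1/2$ on $[0,\frac12]$. It is positive also on $[\frac12,1]$,
as it equals $\frac14(4x-3)^2(2x+1)+\frac14(2x-1)$. So any large $b$ will do.
\end{IEEEproof}

The iterates $g$ become as large as $t^{-2}$ near $\theta=\pi$. Therefore, we change the variable
once more. Let $\eta:=t^2/(2-t)$. We call $g$ \emph{admissible} if it is finite and $1+\eta g>0$,
and we put
\[
  H(\theta):=\cos^2(\theta/2)\,\frac{g(\theta)}{1+\eta g(\theta)} .
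\]
The function $H'$ is obtained from $g'$ in the same way. We will see that $H'$ is close to
$\mc LH-f$, where
\[
  (\mc LH)(2\theta):=(1-t+tc)H_++(1-t-tc)H_-,\qquad
  f(\Theta):=f_0(1-\cos2\Theta),\qquad f_0:=\frac1{16}-\frac{3t}{32}.
\]
The exception is a narrow dip at $\Theta=\pi$, i.e., at $c=0$.

\begin{lemma}\label{lem:step}
For every $B\ge1$, there is a $C$ such that the following holds for $t\le1/C$. Let $g_\pm$ be
admissible, $|H_\pm|\le B$ and $y:=(\mc LH-f)(\Theta)$. Assume that $c^2>1/2$ or that
$y\ge Ct^2-|c|$. Then $g'(\Theta)$ is admissible and
\begin{equation}\label{eq:step1}
  \frac{g'}{1+\eta g'}=\frac{\tilde y}\Delta,\qquad\mbox{where}\quad|\tilde y-y|\le Ct^2,\qquad
  \tfrac12c^2+\tfrac14t^2|\tilde y|+t^4\le\Delta\le2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:step2}
  -Ct^2-\frac{2t^2\tilde y^2}\Delta\le H'-y\le Ct^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
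Let $\omega:=(1+\eta g_+)^{-1}(1+\eta g_-)^{-1}>0$. Substitution into~\eqref{eq:FD} gives
\begin{align*}
  \omega\mathsf F&=m(c)H_++m(-c)H_--4c^2(p_+-\eta H_+)(p_--\eta H_-)+4\eta t(2-t^2)H_+H_-,\\
  \omega\mathsf D&=\mu c^2+\eta\big(a(c)H_-+a(-c)H_+\big)-4\eta^2(2-t-t^3c^2)H_+H_- ,
\end{align*}
where $p_-a(c):=(2-t)p_+(1+tc)^2-\mu c^2$. The right-hand side of this definition vanishes at
$c=1$. So $a$ is a polynomial in $c$ and $t$, and $a(0)=2-t$.

We put $\tilde y:=\omega\mathsf F/\mu$, $\Delta_0:=\omega\mathsf D/\mu$ and
$\Delta:=\Delta_0+\eta\tilde y$. The first identity shows that $\tilde y=y+O(t^2)$ and that
$(2+t)(H_++H_-)=\mu\tilde y+O(|c|+t^2)$. Then the second one yields
\[
  \Delta_0=c^2+\frac{t^2\tilde y}{2+t}+O(t^2|c|+t^4),\qquad
  \Delta=c^2+t^2\tilde y+e,\qquad e=O(t^2|c|+t^4).
\]
All these constants depend only on $B$.

If $c^2>1/2$, both $\Delta_0$ and $\Delta$ obviously satisfy the bounds in~\eqref{eq:step1}.
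Otherwise, for large $C$, we have $\tilde y\ge\frac12Ct^2-|c|$ and hence
$\tilde y\ge|\tilde y|-2|c|$. So $\tilde y$ and $\tilde y/(2+t)$ are at least
$\frac14|\tilde y|+\frac1{24}Ct^2-2|c|$. The terms $O(t^2|c|)$ are bounded by
$\frac12c^2+O(t^4)$, and we obtain the same bounds if $C$ is large. In particular, $\mathsf D>0$
and $1+\eta g'=\Delta/\Delta_0>0$, which proves~\eqref{eq:step1}.

Finally, $H'-\tilde y=-(t^2\tilde y^2+\tilde ye)/\Delta$ and
$|\tilde ye|\le t^2\tilde y^2+e^2/(4t^2)$. As $e^2/t^2=O(t^2\Delta)$, we obtain~\eqref{eq:step2}.
\end{IEEEproof}

We describe the dips by the Poisson kernel
$\Phi_r(\Theta):=1+2\sum_{j\ge1}r^j\cos j\Theta$. If $w>0$ and $r\in(0,1)$ are related by
$(1-r)^2=4rw^2$, then
\begin{equation}\label{eq:poisson}
  \Phi_{-r}(\Theta)=\frac{w\sqrt{1+w^2}}{c^2+w^2}.
\end{equation}

We start the recursion with a constant $g_0=\kappa=\frac18+O(t)$ and denote the iterates by $g_k$
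and $H_k$. In the first step, $y=\frac18-\frac12c^2(1-c^2)+O(t)$, so Lemma~\ref{lem:step} applies.
Here, we need more precision. For constant $g$, \eqref{eq:FD} gives
$\Delta=c^2+t^2/8+O(t^3+t^2c^2)$, and therefore
\[
  H_1-\tilde y=-\tilde y\,\frac{\Delta-c^2}\Delta
  =-\frac{t^2/64}{c^2+t^2/8}+O\Big(t^2+\frac{t^3}{c^2+t^2}\Big).
\]
From now on, $r$ is the value that belongs to $w=t/\sqrt8$. With $A:=\sqrt2/32$ and
$V_0:=\kappa\cos^2(\theta/2)$, we have shown that
\begin{equation}\label{eq:first}
  H_1=V_1+e_1,\qquad V_1:=\mc LV_0-f-At\,\Phi_{-r},\qquad|e_1|\le Ct^2(1+\Phi_{-r}).
\end{equation}

\subsection{A linear model for the recursion}

We keep the first dip and neglect all later ones, i.e., we put $V_{k+1}:=\mc LV_k-f$ for $k\ge1$.
This sequence can be computed explicitly. With $\varrho:=2-2t$, we have
\[
  \mc L1=\varrho,\qquad\mc L\cos\theta=t(1+\cos\Theta),\qquad\mc L\cos2\theta=\varrho\cos\Theta .
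\]
So $U:=2f_0\cos\theta\,(1+\cos\theta)$ satisfies $\mc LU-f=U$, and $|U(\Theta)|\le c^2/4$. For
$\xi:=t/(2-3t)$ and $\psi:=\cos\theta-\xi$, we have $\mc L\psi=t\psi$ and
$\mc L(\cos2\theta-\xi)=\varrho\psi$. Expanding $V_0-U$ in these two functions and the constant
function, we obtain for $k\ge1$
\begin{equation}\label{eq:smooth}
  \mc L^k(V_0-U)=\varrho^kx-t^{k-1}\big(\tfrac18+O(t)\big)\psi,\qquad
  x:=\frac\kappa2(1+\xi)-f_0(1+3\xi).
\end{equation}

Now, we follow the dip. Comparing Fourier coefficients, we see that
\[
  \mc L(\Phi_v-1)=\big(\varrho+t(v+v^{-1})\big)(\Phi_{v^2}-1)+2tv\qquad(0<|v|<1).
\]
So, with $r_j:=(-r)^{2^j}$, we have
$\mc L^j\Phi_{-r}=\varrho^j(\beta_j+\alpha_j(\Phi_{r_j}-1))$, where $\alpha_0=\beta_0=1$ and
\[
  \alpha_{j+1}=\alpha_j\Big(1+\frac t\varrho(r_j+r_j^{-1})\Big),\qquad
  \beta_{j+1}=\beta_j+\frac{2t}\varrho\,\alpha_jr_j .
\]
Let $j_0$ be the first index $j\ge1$ with $r_j<1/4$. As $1-r$ is of exact order $t$, we have
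$j_0=\log_2(1/t)+O(1)$. For $1\le j\le j_0$, the number $1-r_j$ is of exact order $2^jt$, and
$\alpha_j=1+O(t\log(1/t))$. For $j\ge j_0$, the positive numbers $\alpha_jr_j$ are multiplied by
at most $1/3$ in each step. Hence $\beta_1<\beta_2<\cdots$ converges to
\begin{equation}\label{eq:beta}
  \beta_\infty=1+t\log_2(1/t)+O(t).
\end{equation}
This is the origin of the logarithm. The dip needs $j_0$ levels to spread over all frequencies,
and on each of them it gains a little weight compared to the constant function.

For a real parameter $\Gamma$, we define $\kappa=\kappa(\Gamma)$ by
$x=At\beta_\infty/\varrho+\Gamma t^2$. Then $\kappa$ is affine in $\Gamma$.
By~\eqref{eq:smooth} and~\eqref{eq:beta},
\begin{equation}\label{eq:kappa}
  \kappa(\Gamma)=\frac18+\Big(A-\frac1{16}\Big)t+At^2\log_2\frac1t+O\big((1+|\Gamma|)t^2\big).
\end{equation}
We always assume $|\Gamma|t\le1$, so that the constants above do not depend on $\Gamma$.

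For $k\ge2$, we arrive at $V_k=U+z_k+R_k$, where $z_k:=\Gamma t^2\varrho^k$ and
\[
  R_k=At\varrho^{k-1}\big(\beta_\infty-\beta_{k-1}-\alpha_{k-1}(\Phi_{r_{k-1}}-1)\big)
  -t^{k-1}\big(\tfrac18+O(t)\big)\psi .
\]
For $0<v<1$, we have $|\Phi_v-1|\le2v/(1-v)$. Where $\cos\Theta\le0$, we even have
$-2v\le\Phi_v-1\le0$, and also $\psi<0$. Let $s_k:=\min\{1,2^kt\}$. The estimates on
$\alpha_j$, $\beta_j$ and $r_j$ show that, with an absolute constant $C_0$,
\begin{equation}\label{eq:Rk}
  |R_k|\le C_0\min\{1,(2^kt)^{-1/2}\}\quad\mbox{everywhere},\qquad
  0\le R_k\le C_0s_k\quad\mbox{for }\cos\Theta\le0 .
\end{equation}

\subsection{The expansion of the convergence rate}

We take $b$ from Lemma~\ref{lem:cert}, put $z_*:=4b$ and fix $0<\delta\le1/5$ with
$b\delta^6\le1/10$. In this subsection, frequencies are represented in $[-\pi,\pi]$. The next
lemma shows that the later dips do not matter.

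\begin{lemma}\label{lem:track}
Let $\Gamma$ be large enough and let $t$ be small enough, depending on $\Gamma$. For all $k\ge2$
with $z_k\le4z_*$, Lemma~\ref{lem:step} applies to the step from $g_{k-1}$ to $g_k$, with
$B:=2(C_0+8z_*+2)$. Moreover, $y_k:=\mc LH_{k-1}-f$ and $H_k$ satisfy
\begin{equation}\label{eq:track}
  |y_k-V_k|\le\frac{z_k}{20}\quad\mbox{for }|\Theta|\ge\delta,\qquad\qquad
  H_k\ge\frac1{10}\quad\mbox{for }|\Theta|\le\delta .
\end{equation}
\end{lemma}
\begin{IEEEproof}
No constant below depends on $\Gamma$, $t$ or $k$. As $k\le3\log_2(1/t)$, we have
$2^k\le2\varrho^k$, and so $2^kt^2\le2z_k/\Gamma$. Let $e_k:=H_k-y_k$ for $k\ge2$. Along
with the statements of the lemma, we prove by induction that
\begin{equation}\label{eq:ind}
  |H_k|\le B,\qquad H_k\ge-c^2\ \mbox{ for }\cos\Theta\le0,\qquad
  -C_1t^2-C_1ts_k^{3/2}\,\Phi_{-v_k}\le e_k\le C_1t^2,
\end{equation}
where $v_k$ belongs to $w=t\sqrt{s_k}$ in~\eqref{eq:poisson}. The first two bounds hold also for
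$k=0$ and, by~\eqref{eq:step1}, for $k=1$. The constant $C_1$ is determined in the second step
below. It depends only on $B$, and $\Gamma$ is chosen afterwards.

\emph{Step 1: the accumulated error.} We have $y_k-V_k=\sum_{1\le i<k}\mc L^{k-i}e_i$. The
weights of $\mc L$ lie in $[0,1]$. Hence, for $j\ge1$ and $0<v<1$,
\[
  0\le\mc L^j\Phi_{-v}\le2^j\Phi_{v^{2^j}},\qquad\mbox{and}\qquad
  \Phi_{v^{2^j}}(\Theta)\le\sin^{-2}\delta\quad\mbox{for }|\Theta|\ge\delta .
\]
Splitting the sum at $2^it=1$, we see that $\sum_{i\ge1}2^{-i}(t^2+ts_i^{3/2})=O(t^2)$. So
\eqref{eq:first} and the induction hypothesis give $|y_k-V_k|\le C_22^kt^2$ for
$|\Theta|\ge\delta$. For large $\Gamma$, this is the first part of~\eqref{eq:track}.

\emph{Step 2: the new error.} Let $\cos\Theta\le0$, i.e., $c^2\le1/2$. From Step~1,
\eqref{eq:Rk} and $z_k\le4z_*s_k$, we obtain
\[
  y_k\ge\Gamma t^2-c^2/4,\qquad|y_k|\le(C_0+5z_*)s_k+c^2/4 .
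\]
So, for large $\Gamma$, Lemma~\ref{lem:step} applies and $\tilde y_k\ge-c^2/4$.
By~\eqref{eq:step1}, $H_k=c^2\tilde y_k/\Delta\ge-c^2$. Moreover,
\[
  \frac{t^2\tilde y_k^2}\Delta=O\Big(t^2+\frac{t^2s_k^2}{c^2+t^2s_k}\Big),
\]
as one sees by distinguishing the cases $c^2\ge s_k$ and $c^2<s_k$. Together
with~\eqref{eq:step2} and~\eqref{eq:poisson}, this yields the bound on $e_k$ in~\eqref{eq:ind}.
For $\cos\Theta>0$, Lemma~\ref{lem:step} applies directly and gives $e_k=O(t^2)$.

\emph{Step 3: low frequencies.} For $|\theta|\le\delta/2$ and $1\le i\le k$, we know that
$H_{i-1}(\theta+\pi)\ge-\theta^2/4$ and $f(2\theta)\le\theta^2/2$. The weight of
$H_{i-1}(\theta)$ in $\mc L$ differs from $1$ by at most $t\theta^2/2$. So
\[
  H_i(2\theta)\ge H_{i-1}(\theta)-\theta^2-O(t^2).
\]
Iterating this, we obtain $H_k(\Theta)\ge H_0(2^{-k}\Theta)-\Theta^2/3-O(kt^2)\ge1/10$ for
$|\Theta|\le\delta$.

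\emph{Step 4: the uniform bound.} For $|\Theta|\ge\delta$, we have $|H_k|\le2|\tilde y_k|\le B$
by~\eqref{eq:step1}, \eqref{eq:Rk} and Step~1. For $|\Theta|\le\delta$, only the upper bound is
missing. We use $e_i\le C_1t^2$ for $i\ge2$, the bound on $e_1$, and
$\Phi_{r_{k-1}}=O(1+(2^kt)^{-1})$. This gives
$H_k\le V_k+O(2^kt^2+t)\le V_k+z_k+1\le B$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:example}(b)]
We fix $\Gamma$ as in Lemma~\ref{lem:track} and put
$\lambda(\Gamma):=(1-\tau)^2(1+t^3\kappa(\Gamma))$. We claim that, for small $t$,
\begin{equation}\label{eq:sandwich}
  \lambda(-\Gamma)<q_\infty\le\lambda(\Gamma).
\end{equation}
We choose $k$ such that $z:=\Gamma t^2\varrho^k$ lies in $[z_*,2z_*)$. For $t\to0$, we have
$2^kt\to\infty$, so $R_k\to0$ uniformly by~\eqref{eq:Rk}.

For the upper bound, we use $g_k\ge g_k/(1+\eta g_k)$. For $|\Theta|\ge\delta$,
Lemma~\ref{lem:track} gives $\tilde y_k\ge z_*/2$, so $g_k\ge z_*/4=b$ by~\eqref{eq:step1}. For
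$|\Theta|\le\delta$, it gives $g_k\ge H_k\ge1/10$. Hence $g_k\ge b\sin^6(\Theta/2)$ everywhere.
Lemma~\ref{lem:cert} and Corollary~\ref{cor:cert} show that $q_\infty\le\lambda(\Gamma)$.

For the lower bound, we keep $k$ and consider $\Theta=\pm\pi/2$, where $U$ vanishes. Let
$\varphi(\Gamma')$ be the value of $g_k$ at one of these two points if the recursion is started
with $\kappa(\Gamma')$. Lemma~\ref{lem:track} applies to $\Gamma'=\Gamma$ and to
$\Gamma'=2\Gamma$. In both cases, $g_k=2y_k+O(t^2)$ at these points. So
\[
  \varphi(\Gamma)\le2.1\,z+o(1),\qquad\varphi(2\Gamma)\ge3.8\,z-o(1).
\]
By Theorem~\ref{thm:rec}, $\varphi$ is concave, and thus
$\varphi(-\Gamma)\le3\varphi(\Gamma)-2\varphi(2\Gamma)<0$. This means that
$\mc R^k\lambda(-\Gamma)<(1-\tau)^2$ at both harmonics of $\pi$. The vector $u=(1,-1)^T$ satisfies
$\widehat T(\pi)u=0$ and $\widehat M(\pi)[u]=2(1-\tau)^2$. Inserting it into~\eqref{eq:R}, we see
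that $\mc R^{k+1}\lambda(-\Gamma)$ takes a negative value. So $q_{k+1}>\lambda(-\Gamma)$ by
Theorem~\ref{thm:rec}, and~\eqref{eq:sandwich} is proved.

Finally, $\lambda(\pm\Gamma)=(1-\tau)^2+\tau^3(1-\tau)^{-1}\kappa(\pm\Gamma)$ and
$t=\tau+O(\tau^2)$. Inserting~\eqref{eq:kappa} gives the stated expansion for both bounds.
\end{IEEEproof}

\section{Concluding remarks}

The two-grid symbols, processed by the recursion~\eqref{eq:R}, determine the rate of the V-cycle
without any large matrix being formed. For symmetric Galerkin cycles that satisfy (A1)--(A3),
this gives the limiting rate with an effort that is polynomial in $1/\varepsilon$. Symbolic
computation keeps a role, as Corollary~\ref{cor:cert} can prove exact statements for all levels
at once. It cannot return the whole function $q_\infty(\tau)$ as a semialgebraic formula, not even
for the model problem.

Some questions are left open. We have not shown that the order $L^{-2}$ in
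Theorem~\ref{thm:limit} is sharp, and we have not tried to optimize the number $5/6$ in
Theorem~\ref{thm:example}. The W-cycle is not covered, since its iteration operator depends
quadratically on that of the next coarser level.

\begin{thebibliography}{99}
\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F.~Roy, \emph{Algorithms in real algebraic geometry},
2nd ed., Springer, 2006.
\bibitem{BDFF} M.~Bolten, M.~Donatelli, P.~Ferrari, and I.~Furci, \emph{A symbol based analysis
for multigrid methods for block-circulant and block-Toeplitz systems}, arXiv:2101.06434.
\bibitem{BH} D.~Braess and W.~Hackbusch, \emph{A new convergence proof for the multigrid method
including the V-cycle}, SIAM J. Numer. Anal. \textbf{20} (1983), 967--975.
\bibitem{Brandt} A.~Brandt, \emph{Multi-level adaptive solutions to boundary-value problems},
Math. Comp. \textbf{31} (1977), 333--390.
\bibitem{Collins} G.~E.~Collins, \emph{Quantifier elimination for real closed fields by
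cylindrical algebraic decomposition}, Lecture Notes in Comput. Sci. \textbf{33}, Springer, 1975,
134--183.
\bibitem{CFKS} H.~L.~Cycon, R.~G.~Froese, W.~Kirsch, and B.~Simon, \emph{Schr\"odinger operators},
Springer, 1987.
\bibitem{Griebel} M.~Griebel, \emph{Multilevel algorithms considered as iterative methods on
semidefinite systems}, SIAM J. Sci. Comput. \textbf{15} (1994), 547--565.
\bibitem{HMT} P.~Hege, M.~Moscolari, and S.~Teufel, \emph{Computing the spectrum and
pseudospectrum of infinite-volume operators from local patches}, arXiv:2403.19055.
\bibitem{JT} D.~P.~Jacobs and V.~Trevisan, \emph{Locating the eigenvalues of trees},
Linear Algebra Appl. \textbf{434} (2011), 81--88.
\bibitem{McCormick} S.~F.~McCormick, \emph{Multigrid methods for variational problems: general
theory for the V-cycle}, SIAM J. Numer. Anal. \textbf{22} (1985), 634--643.
\bibitem{NR} R.~Nabben and L.~Rooch, \emph{Norm-based convergence bounds for nonsymmetric
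algebraic V-cycle multigrid methods}, arXiv:2604.21815.
\bibitem{NN} A.~Napov and Y.~Notay, \emph{When does two-grid optimality carry over to the
V-cycle?}, Numer. Linear Algebra Appl. \textbf{17} (2010), 273--290.
\bibitem{PT} V.~Pillwein and S.~Takacs, \emph{A local Fourier convergence analysis of a multigrid
method using symbolic computation}, J. Symbolic Comput. \textbf{63} (2014), 1--20.
\bibitem{RGZ} C.~Rodrigo, F.~J.~Gaspar, and L.~T.~Zikatanov, \emph{On the validity of the local
Fourier analysis}, arXiv:1710.00408.
\bibitem{Takacs} S.~Takacs, \emph{Using cylindrical algebraic decomposition and local Fourier
analysis to study numerical methods: two examples}, arXiv:1502.03926.
\bibitem{TOS} U.~Trottenberg, C.~W.~Oosterlee, and A.~Sch\"uller, \emph{Multigrid},
Academic Press, 2001.
\bibitem{WJ} R.~Wienands and W.~Joppich, \emph{Practical Fourier analysis for multigrid methods},
Chapman \& Hall/CRC, 2005.
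\bibitem{WO} R.~Wienands and C.~W.~Oosterlee, \emph{On three-grid Fourier analysis for multigrid},
SIAM J. Sci. Comput. \textbf{23} (2001), 651--671.
\bibitem{Xu} J.~Xu, \emph{Iterative methods by space decomposition and subspace correction},
SIAM Rev. \textbf{34} (1992), 581--613.
\bibitem{XZ} J.~Xu and L.~Zikatanov, \emph{The method of alternating projections and the method
of subspace corrections in Hilbert space}, J. Amer. Math. Soc. \textbf{15} (2002), 573--597.
\end{thebibliography}
\end{document}
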